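# Dimension-Free Iteration Bounds for HKM Path Following on Gaussian Semi-definite Programs and Feasibility Problems with Θ(n²) Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the classical analysis of path following for semi-definite programs (SDPs) with matrices of order $n$, one Newton step multiplies the duality gap by $1-c/\sqrt n$. We prove that in two Gaussian models a factor independent of $n$ can be used. In both, the $m$ constraint matrices are independent Gaussian matrices, $n$ is large, and $\rho=2m/(n(n+1))$ lies in a fixed interval $[\kappa,1-\kappa]$. The first model is the SDP whose central path passes through $(I,I)$. The second is the homogeneous linear semi-definite feasibility problem. Consider the algorithm that starts at $(I,I)$ and, in each iteration, multiplies the path parameter by $\sigma$ and takes one full HKM step. For some $\sigma<1$ depending only on $\kappa$, its first $K$ iterates stay close to the central path with probability at least $1-K^2e^{-n}$. Hence, with high probability, the gap of the SDP is reduced by a factor $\varepsilon\ge\exp(-e^{n/4})$ in $O(\ln(1/\varepsilon))$ Newton steps. With high probability, the feasibility problem is solved exactly in $O(\ln\min\{n,1/|\rho-1/2|\})$ Newton steps. The implied constants depend only on $\kappa$.

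**Keywords:** Semi-definite programming; Linear semi-definite feasibility problem; Interior point method; HKM direction; Probabilistic analysis.

**AMS Subject Classification:** 90C51; 90C22; 60B20

## 1 Introduction.

A path-following interior point algorithm for a semi-definite program (SDP) repeatedly lowers a parameter $\tau$ and takes a Newton step towards the corresponding point on the central path. With the HKM direction [11, 12, 16] and matrices of order $n$, the classical analysis allows $\tau$ to be multiplied by $1-c/\sqrt n$ at each step. This gives $O(\sqrt n\ln(1/\varepsilon))$ iterations. Solvers reduce $\tau$ much faster, and their iteration counts grow very little with $n$. An empirical study of these counts is found in [9].

One approach to this difference is local convergence analysis. Using off-central paths, Sim [18] shows that the infeasible predictor-corrector algorithm of Potra and Sheng [17] converges superlinearly on strictly complementary linear semi-definite feasibility problems, from suitable starting points. See [15, 19] for later work on superlinear convergence. Such results fix the problem and let $\tau\to0$, so they do not tell us how many iterations precede the fast phase. The global bound quoted in [18] is $O(n\ln(1/\varepsilon))$. In the small experiments that close [18], the gap is eventually multiplied by a factor between $0.01$ and $0.4$ per iteration. We ask whether a constant factor can be sustained on typical problems as $n$ grows.

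This is a question of probabilistic analysis. For linear programs (LPs) drawn from the models of Todd [21], the analyses in [4, 22] keep the worst-case step length and bound the accuracy needed for termination. They give $O(n\ln n)$ and $O(\sqrt n\ln n)$ iterations, respectively. The condition number estimates in [1] lead in the same way to $O(\sqrt n\ln n)$ iterations for Gaussian semi-definite feasibility problems. Mizuno, Todd and Ye [14] predict factors $n^{1/4}$ and $\ln n$ in place of $\sqrt n$ for LPs. Their argument is heuristic, since it treats the scaled constraints as freshly random at each iteration, although the iterates depend on them. Recent papers improve worst-case running times for SDPs [20, 23], or treat the average cost of exact feasibility [24]. We know of no earlier iteration bound for random SDPs that is independent of $n$.

In this paper, we prove such a bound. We take $m$ independent Gaussian constraint matrices, with $\rho=2m/(n(n+1))$ bounded away from $0$ and $1$, and $n$ large. We consider the SDP whose central path passes through $(I,I)$, and the homogeneous feasibility problem. The algorithm is the usual one with a single full HKM step per iteration, started at $(I,I)$, except that $\tau$ is multiplied by a constant $\sigma$.

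Theorem 5.1 shows that, if $\sigma$ is close enough to one, then with high probability the iterates follow the central path for exponentially many iterations. Theorem 6.1 shows that, with high probability, the feasibility problem is solved exactly in a bounded number of steps when $\rho$ stays away from $1/2$, and in $O(\ln n)$ steps otherwise. For the unmodified algorithm of [17, 18] on the same problems, we obtain $O(n^{1/4}\ln(1/\varepsilon))$ iterations with high probability (Theorem 6.2). A constant $\sigma$ fails on worst-case SDPs, and it also fails on Gaussian LPs (Remark 5.1).

The proof conditions, at each iteration, on the exact central point that the algorithm is aiming at. The constraints are then still uniformly distributed, up to a polynomial factor. The iterates do depend on the constraints, but Newton's method forgets its past geometrically, so this dependence is Lipschitz with a small constant. Concentration of measure and symmetry then exclude large eigenvalues in the next error.

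Several of the tools are borrowed. The conditioning is a Kac-Rice computation [6]; see [5] for its use on random convex problems. The matrix $G$ of Section 3 is suggested by Gordon's comparison theorem [10]. The last step in the proof of Theorem 4.1 is a leave-one-out argument, as in [8].

In Section 2, we define the two problems and their common central path. In Section 3, we study the distribution of a central point. In Section 4, we give a sufficient condition for a projected matrix to have bounded spectral norm. We apply it to the iterates in Section 5. Section 6 treats finite termination and the predictor-corrector algorithm.

### 1.1 Notations and Common Definitions.

We write $S^n$ for the symmetric matrices of order $n$, with $X\bullet Y=\mathrm{Tr}(XY)$, and $N=n(n+1)/2$ for its dimension. The Frobenius norm is $\|\cdot\|$, and the same symbol denotes the induced norm of an operator on $S^n$. The spectral norm of a matrix is $\|\cdot\|_\infty$. We often use $\|XY\|\le\|X\|_\infty\|Y\|$ and $\|X\|\le\sqrt n\|X\|_\infty$.

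We put $\mathrm{sym}(X)=(X+X^T)/2$ and $\hat X=X/\|X\|$. The positive and negative parts of $X\in S^n$ are $X_+,X_-\succeq0$, and $E_{ii}$ is the $i$th diagonal matrix unit. For a subspace $L$, $\Pi_L$ is the orthogonal projection onto $L$, and $H|_L$ is the compression of an operator $H$ to $L$. All sets and maps are Borel measurable.

The letters $c,C$ denote positive constants that depend only on the number $\kappa$ in Assumption 2.1. They may change from line to line, while numbered constants are fixed.

We use three standard facts.

**(F1)** [13, Chapter 5] Consider the uniform measure on the unit sphere of $\Re^k$, or on the subspaces of $\Re^k$ of a given dimension with the distance $\|\Pi_L-\Pi_{L'}\|$. A 1-Lipschitz function differs from its mean by more than $r$ with probability at most $Ce^{-ckr^2}$. Hence, of two sets at distance at least $r$, one has measure at most $Ce^{-ckr^2}$.

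**(F2)** [7, Theorem II.13] The singular values of a standard Gaussian $k_1\times k_2$ matrix, $k_1\ge k_2$, lie within $\sqrt{k_2}+r$ of $\sqrt{k_1}$ with probability at least $1-2e^{-r^2/2}$.

**(F3)** There is an absolute constant $K_0\ge2$ with the following property. Let $G$ be uniform on the unit sphere of $S^n$, let $\eta>0$, and let $n$ be large in terms of $\eta$. With probability at least $1-e^{-4n}$, the eigenvalues of $\sqrt nG$ lie in $[-K_0,K_0]$, and their empirical distribution function is uniformly within $\eta$ of that of the semicircle law on $[-2,2]$.

Fact (F3) follows from Wigner's theorem and the bound $\mathbb E\|G\|_\infty=O(n^{-1/2})$ [3]. One applies (F1) to $\|G\|_\infty$ and to $n^{-1}\mathrm{Tr}\,\phi(\sqrt nG)$ for Lipschitz $\phi$.

## 2 Definitions of the Random Problems and their Central Path.

We work under the following assumption throughout.

**Assumption 2.1** *(a) $A_1,\ldots,A_m$ are independent standard Gaussian vectors of the Euclidean space $S^n$.*

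*(b) $\rho:=m/N$ satisfies $\kappa\le\rho\le1-\kappa$, where $\kappa\in(0,1/2)$ is fixed.*

*(c) $n$ exceeds a sufficiently large constant depending only on $\kappa$.*

Let $L=\{X\in S^n: A_i\bullet X=0,\ i=1,\ldots,m\}$. This is a uniformly distributed subspace of dimension $d=N-m$, and $L^\perp$ is spanned by the $A_i$.

The first problem is the SDP

$$(\mathcal O)\qquad \min\ \mathrm{Tr}(X)\quad\text{subject to}\quad A_i\bullet X=\mathrm{Tr}(A_i),\ \ i=1,\ldots,m,\quad X\succeq0.$$

Its optimality conditions are $X\in I+L$, $Y\in I+L^\perp$, $XY=0$ and $X,Y\succeq0$.

The second is the linear semi-definite feasibility problem with zero cost and zero right-hand side, in its strict form:

$$(\mathcal F)\qquad\text{find } X\succ0 \text{ in } L,\quad\text{or find } Y\succ0\text{ in }L^\perp.$$

Either answer certifies that the other does not exist.

**Remark 2.1** Every SDP with primal and dual interior points takes the form $(\mathcal O)$, for some $L$, after the congruence that moves its central point with parameter one to $(I,I)$. Thus $(\mathcal O)$ is the uniform distribution on SDPs with a central starting point. It is the semi-definite analogue of a model in [21].

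Put $\psi(\tau)=1$ for $(\mathcal O)$ and $\psi(\tau)=\tau$ for $(\mathcal F)$. The central path from $(I,I)$ is the positive definite solution $(X^c(\tau),Y^c(\tau))$ of

$$XY=\tau I,\qquad X\in\psi(\tau)I+L,\qquad Y\in\psi(\tau)I+L^\perp .$$

For $(\mathcal F)$, this is the infeasible central path of [18]. The two paths are halves of one curve.

**Definition 2.1** *For $\delta>0$, $W(\delta)$ is the minimizer of $\delta\,\mathrm{Tr}(W)-\ln\det W$ over positive definite $W\in\delta I+L$. Equivalently, it is the unique $W\succ0$ with*

$$W-\delta I\in L,\qquad W^{-1}-\delta I\in L^\perp. \tag{1}$$

*The scaled subspace at $\delta$ is $\widetilde L=W^{-1/2}LW^{-1/2}$. We write $P$ for the orthogonal projection onto $\widetilde L$, and $Q$ for that onto $\widetilde L^\perp=W^{1/2}L^\perp W^{1/2}$.*

The objective is coercive and has a positive definite Hessian, so $W(\delta)$ exists and is smooth. We have $W(1)=I$ and

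$$X^c(\tau)=\sqrt\tau\,W(\delta),\qquad Y^c(\tau)=\sqrt\tau\,W(\delta)^{-1},\qquad \delta=\psi(\tau)/\sqrt\tau .$$

**Proposition 2.1** *We have $\delta W^{-1/2}\dot WW^{-1/2}=I-2P(I)$, where $\dot W=dW/d\delta$. This matrix has Frobenius norm $\sqrt n$. For $\delta_1<\delta_2$,*

$$e^{-r}W(\delta_1)\preceq W(\delta_2)\preceq e^{r}W(\delta_1),\qquad r=\int_{\delta_1}^{\delta_2}\|I-2P(I)\|_\infty\,\frac{d\delta}{\delta}. \tag{2}$$

**Proof:** Let $Z=\delta W^{-1/2}\dot WW^{-1/2}$. Differentiating $W/\delta\in I+L$ and $W^{-1}/\delta\in I+L^\perp$ gives $Z-I\in\widetilde L$ and $Z+I\in\widetilde L^\perp$. Hence $Z=Q(I)-P(I)$, which has the same Frobenius norm as $I$. For a nonzero vector $x$, the derivative of $\ln(x^TWx)$ with respect to $\ln\delta$ is at most $\|Z\|_\infty$ in absolute value. This gives (2). **QED**

## 3 An Investigation on the Distribution of a Central Point.

In this section and the next, $\delta\ne1$ is fixed and $W=W(\delta)$. No constant depends on $\delta$. Put

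$$u=W-\delta I\in L,\qquad v=W^{-1}-\delta I\in L^\perp .$$

If $u=0$ then $I\in L^\perp$, and if $v=0$ then $I\in L$. So both are nonzero almost surely, and we can define

$$G=\sqrt\rho\,\hat u-\sqrt{1-\rho}\,\hat v,\qquad t=\frac{\sqrt{1-\rho}\,\|u\|}{\sqrt\rho\,\|v\|}. \tag{3}$$

Note that $\|G\|=1$.

Let $\mathcal S=\{u,v\}^\perp$ and $\pi=\Pi_{\mathcal S}$. Let $\nu_W$ be the distribution of $\Re u\oplus L_1$, where $L_1$ is a uniform $(d-1)$-dimensional subspace of $\mathcal S$. By (1), every subspace of this form has the same central point $W$ at $\delta$.

**Proposition 3.1** *(a) $G$ has a density at most $C\sqrt N$ with respect to the uniform probability measure on the unit sphere of $S^n$.*

*(b) For almost every $W$ and every set $\mathcal B$ of subspaces,*

$$\mathbb P(L\in\mathcal B\mid W)\le N\,\nu_W(\mathcal B)^{1/2}.$$

**Proof:** We first find the joint distribution of $u$ and $L$. Treat $u$ as a free variable with $W=u+\delta I\succ0$. Then $v=v(u)$ and $G=G(u)$ are functions of $u$. The derivative of $v(u)$ is $-H$, where $H(Z)=W^{-1}ZW^{-1}$ is positive definite.

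On the open set where $u,v\ne0$, let $\chi=\hat u\bullet\hat v$ and $\Sigma=\{\chi=0\}$. We have

$$u\bullet v=n(1+\delta^2)-\delta\,\mathrm{Tr}(W+W^{-1}).$$

Its gradient vanishes only at $W=I$, where its value is $n(1-\delta)^2\neq0$. So $\nabla\chi\ne0$ on $\Sigma$.

Let $s_k$ be the area of the unit sphere in $\Re^k$, and let $b_N=s_ds_m/(s_Ns_{N-1})$. Passing to polar coordinates in $u$ and $y$ on both sides shows that

$$\mathbb E\int_L\int_{L^\perp}F(u,y,L)\,dy\,du=b_N\int_{S^n}\int_{u^\perp}\mathbb E_{u,y}[F]\,\|u\|^{-m}\|y\|^{1-d}\,dy\,du. \tag{4}$$

Here $\mathbb E_{u,y}$ is the uniform average over subspaces that contain $u$ and are orthogonal to $y$. We apply (4) to

$$F=\phi(u,L)\,J(u,L)\,k_\epsilon(y-v(u)),\qquad J=\det(H|_L).$$

The function $\phi$ is continuous, with compact support in the set where $W\succ0$ and $u,v\ne0$. The function $k_\epsilon$ is a radial mollifier supported in a ball of radius $\epsilon$.

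For fixed $L$, the map $(u,y)\mapsto y-v(u)$ is injective on its domain in $L\times L^\perp$, since $H$ is positive definite. Its Jacobian is $J$, and it vanishes at the central point. By bounded convergence, the left side of (4) tends to $\mathbb E\,\phi(W(\delta)-\delta I,L)$ as $\epsilon\to0$. On the right side, integrating $k_\epsilon$ over $u^\perp$ gives a one-dimensional mollifier evaluated at $\hat u\bullet v=\|v\|\chi$. The coarea formula now gives

$$\mathbb E\,\phi(W(\delta)-\delta I,L)=b_N\int_\Sigma\mathbb E_{\nu_W}[\phi J]\,\|u\|^{-m}\|v\|^{-d}\,\frac{dS}{\|\nabla\chi\|}, \tag{5}$$

where $dS$ is surface measure.

We next prove (b). By (5), the conditional distribution of $L$ has density $J/\mathbb E_{\nu_W}J$ with respect to $\nu_W$. Let $H_0=\hat u\bullet H\hat u$, and let $H_1$ be the Schur complement of $H_0$ in $H|_{v^\perp}$. It is a positive definite operator on $\mathcal S$, with eigenvalues $h_1,\ldots,h_{N-2}$. By the Cauchy-Binet formula,

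$$J=H_0\det(H_1|_{L_1})=H_0\sum_{|\mathcal I|=d-1}p_{\mathcal I}^2\prod_{i\in\mathcal I}h_i. \tag{6}$$

Here the $p_{\mathcal I}$ are the maximal minors of an orthonormal basis of $L_1$, written in an eigenbasis of $H_1$. By symmetry, $\mathbb E\,p_{\mathcal I}^2=1/\binom{N-2}{d-1}$.

Represent $L_1$ as the column space of a standard Gaussian matrix $B$, and let $B_{\mathcal I}$ consist of its rows in $\mathcal I$. Then $\det(B_{\mathcal I})^2=p_{\mathcal I}^2\det(B^TB)$, and the two factors are independent. Also, $\det(B_{\mathcal I})^2$ is a product of independent chi-square variables with $1,\ldots,d-1$ degrees of freedom. Therefore

$$\frac{\mathbb E\,p_{\mathcal I}^4}{(\mathbb E\,p_{\mathcal I}^2)^2}\le\frac{\mathbb E\det(B_{\mathcal I})^4}{(\mathbb E\det(B_{\mathcal I})^2)^2}=\prod_{i=1}^{d-1}\frac{i+2}{i}\le N^2 .$$

Minkowski's inequality in (6) gives $(\mathbb E_{\nu_W}J^2)^{1/2}\le N\,\mathbb E_{\nu_W}J$. Now (b) follows from the Cauchy-Schwarz inequality.

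For (a), we first show that $u\mapsto G$ is injective on $\Sigma$. Suppose $u,u'\in\Sigma$ have the same image. Then $G\bullet\hat u'=\sqrt\rho$, so

$$\sqrt{1-\rho}\;\hat v\bullet\hat u'=\sqrt\rho\,(\hat u\bullet\hat u'-1)\le0 .$$

Likewise $v'\bullet u\le0$. Hence $(u-u')\bullet(v-v')\ge0$. Since $H$ is positive definite everywhere, this forces $u=u'$.

The derivative of $G$ is

$$DG=\frac{\sqrt\rho}{\|u\|}\left(\Pi_{u^\perp}+t\,\Pi_{v^\perp}H\right).$$

On $\Sigma$, the operator in brackets is block triangular with respect to $v^\perp\oplus\Re v$, with last diagonal entry one. Its determinant is therefore $tH_0\prod_i(1+th_i)$. Keep only the terms of degree $d-1$ in the product and compare with (6). We get

$$\det DG\ \ge\ \frac{\rho^{N/2}}{\|u\|^N}\,t^d\binom{N-2}{d-1}\mathbb E_{\nu_W}J=\rho^{m/2}(1-\rho)^{d/2}\binom{N-2}{d-1}\frac{\mathbb E_{\nu_W}J}{\|u\|^m\|v\|^d}.$$

Near $\Sigma$ we have $\|G\|^2=1-2\sqrt{\rho(1-\rho)}\,\chi$. So, as a map from $\Sigma$ to the unit sphere, $G$ has Jacobian $\det DG/(\sqrt{\rho(1-\rho)}\,\|\nabla\chi\|)$. By (5) and injectivity, its density is at most

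$$\frac{s_ds_m}{s_{N-1}}\,\rho^{-m/2}(1-\rho)^{-d/2}\binom{N-2}{d-1}^{-1}.$$

Since $s_k=2\pi^{k/2}/\Gamma(k/2)$, Stirling's formula gives

$$\frac{s_ds_m}{s_{N-1}}\le C\rho^{-m/2}(1-\rho)^{-d/2},\qquad\binom{N-2}{d-1}\ge\frac{c}{\sqrt N}\,\rho^{-m}(1-\rho)^{-d}.$$

This proves (a). **QED**

We now work in an orthonormal eigenbasis of $W$. Then $W,u,v$ are diagonal, with entries $w_i,u_i,v_i$. Define

$$\omega_i=\frac{w_i}{\sqrt t},\qquad\mathcal W(Z)=\frac{W^{1/2}ZW^{1/2}}{\sqrt t},$$

$$u^\flat=\mathrm{Diag}\Big(\frac{u_i}{\max\{1,\omega_i\}}\Big),\qquad v^\flat=\mathrm{Diag}\Big(\frac{v_i}{\max\{1,\omega_i^{-1}\}}\Big).$$

The operator $\mathcal W$ is self-adjoint, with eigenvalues $\sqrt{\omega_i\omega_j}$, $i\le j$. We have $\widetilde L=\mathcal W^{-1}L$ and $\widetilde L^\perp=\mathcal WL^\perp$.

**Proposition 3.2** *With probability at least $1-e^{-3n}$, the following hold.*

*(a) Each of the matrices $u,v,W,W^{-1},u^\flat,v^\flat$ satisfies $\|Z\|_\infty\le C\|Z\|/\sqrt n$.*

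*(b) At most $m-cN$ eigenvalues of $\mathcal W$ exceed $C$, and at most $d-cN$ are below $1/C$.*

These are properties of $W$ alone. We call $W$ *typical* when they hold.

**Proof:** Let $\gamma_i$ be the diagonal entries of $\sqrt nG$. By Proposition 3.1(a), we may assume that they satisfy the conclusion of (F3), for a small constant $\eta$ chosen at the end. The constants that appear before that choice do not depend on $\eta$.

Since $G$ is a positive multiple of $u-tv$, there are $s>0$ and $z_0$ with

$$z_i:=\omega_i-\omega_i^{-1}=s\gamma_i+z_0,\qquad s=\|u\|/\sqrt{\rho tn}.$$

Let $\omega(z)=(z+\sqrt{z^2+4})/2$, so that $\omega_i=\omega(z_i)$ and $\omega_i^{-1}=\omega(-z_i)$. The function

$$\phi(\gamma)=\big(\omega(s\gamma+z_0)-\delta/\sqrt t\big)/s$$

is increasing and 1-Lipschitz, and $\phi(\gamma_i)=\sqrt{\rho n}\,\hat u_i$. These values have mean square $\rho$, so $|\phi|\le C$ on $[-K_0,K_0]$. This gives (a) for $u$. By (3), it also gives (a) for $v$.

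The divided difference of $\phi$ at $(\gamma_i,\gamma_j)$ is

$$p_{ij}=\frac{\omega_i\omega_j}{1+\omega_i\omega_j}.$$

As a function of two real variables, the divided difference takes values in $[0,1]$ and increases in each variable. The semicircle law $\mu$ satisfies the identity

$$\int\gamma\,\phi(\gamma)\,d\mu(\gamma)=\iint\frac{\phi(\gamma)-\phi(\gamma')}{\gamma-\gamma'}\,d\mu(\gamma)\,d\mu(\gamma'),$$

because the principal value of $\int(\gamma-\gamma')^{-1}d\mu(\gamma')$ is $\gamma/2$ on its support. Replacing $\mu$ by the empirical distribution changes each side by at most $C\eta$. Since $n^{-1}\sum_i\gamma_i\phi(\gamma_i)=\sqrt\rho\,G\bullet\hat u=\rho$, we obtain

$$\Big|\frac1{n^2}\sum_{i,j}p_{ij}-\rho\Big|\le C\eta. \tag{7}$$

For small $\eta$, the average of the $p_{ij}$ is thus at least $\kappa/2$. If $\omega_i,\omega_j<\sqrt\kappa/2$, then $p_{ij}<\kappa/4$. So at least $\kappa n/8$ indices have $\omega_i\ge\sqrt\kappa/2$, and hence $z_i\ge-2/\sqrt\kappa$.

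The density of $\mu$ is at most $1/\pi$. For small $\eta$, an interval of length $\kappa/16$ therefore contains at most $\kappa n/16$ of the $\gamma_i$. It follows that at least $\kappa n/16$ indices have $z_i\ge-2/\sqrt\kappa+\kappa s/16$. We call them upper indices. The same argument for $1-p_{ij}$ gives at least $\kappa n/16$ lower indices, with $z_i\le2/\sqrt\kappa-\kappa s/16$. All the $z_i$ lie within $2K_0s$ of each other. With $R=1+s$, we conclude that

$$\omega_i^{\pm1}\le CR\ \text{ for all }i,\qquad\omega_i\ge cR\ \text{ for upper }i,\qquad\omega_i^{-1}\ge cR\ \text{ for lower }i. \tag{8}$$

This gives (a) for $W$ and $W^{-1}$.

Consider $u^\flat$. If $cR<2$ in (8), then all $\omega_i^{\pm1}$ are bounded, and (a) for $u^\flat$ follows from (a) for $u$. Otherwise put $\delta'=\delta/\sqrt t$. The numbers $|\omega_i-\delta'|/\max\{1,\omega_i\}$ are at most $\max\{1,\delta'\}$. They are at least half of this bound on the upper indices if $\delta'\le1$, and on the lower indices if $\delta'>1$. This gives (a) for $u^\flat$. The proof for $v^\flat$ is the same, with $\omega_i^{-1}$ and $\delta\sqrt t$ in place of $\omega_i$ and $\delta'$.

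Finally, by (8), $\omega_i\omega_j\in[c,C]$ when $i$ is upper and $j$ is lower. So there is a constant $c_1$ such that at least $c_1n^2$ ordered pairs have $p_{ij}\in[c_1,1-c_1]$. Choose $\eta$ so small that $C\eta\le c_1^2/4$ in (7). Then at most $(\rho-c_1^2/2)n^2$ ordered pairs have $p_{ij}>1-c_1^2/4$. Likewise, at most $(1-\rho-c_1^2/2)n^2$ have $p_{ij}<c_1^2/4$. Counting the pairs with $i\le j$ gives (b). **QED**

## 4 A Sufficient Condition for a Bounded Spectral Norm.

The condition number of $\mathcal W$ is not bounded uniformly in $\delta$. The next proposition gives the bounds that we use in its place.

**Proposition 4.1** *Fix a typical $W$ and a subspace $\mathcal V\subseteq S^n$ of dimension at most three. Let $\mathcal M$ be a uniform subspace of $\mathcal V^\perp$ with $\dim\mathcal M\le m$. With probability at least $1-e^{-cN}$,*

$$\|\Pi_{\mathcal M}S\|\le C\|\mathcal WS\|\quad\text{for all }S\in\mathcal V+\mathcal M.$$

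*The same holds with $\mathcal W^{-1}$ in place of $\mathcal W$ when $\dim\mathcal M\le d$.*

**Proof:** Let $\mathcal T$ be spanned by $\mathcal V$ and the eigenvectors of $\mathcal W$ with eigenvalues below $1/C$. Then $\|\mathcal WS\|\ge c\|\Pi_{\mathcal T^\perp}\Pi_{\mathcal M}S\|$ for $S\in\mathcal V+\mathcal M$. By Proposition 3.2(b), $\dim\mathcal T^\perp\ge m+cN$.

Write $\mathcal M$ as the range of a standard Gaussian map $B$ into $\mathcal V^\perp$. By (F2), with the stated probability, $\|B\|\le3\sqrt N$ and the smallest singular value of $\Pi_{\mathcal T^\perp}B$ is at least $c\sqrt N$. This proves the first claim. The second is symmetric. **QED**

The projection $P$ can increase the spectral norm of a matrix by a factor of order $\sqrt n$. We show that it does not do so on matrices that depend stably on $L$. Primes denote objects that belong to a second subspace $L'$.

**Theorem 4.1** *Let $\Omega$ be a set of $d$-dimensional subspaces of $S^n$, let $f,Z_1,\ldots,Z_q$ be maps from $\Omega$ to $S^n$, and let $\ell>0$. Suppose that:*

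*(i) for $L\in\Omega$ and orthogonal $O$, we have $OLO^T\in\Omega$ and $f(OLO^T)=Of(L)O^T$;*

*(ii) on $\Omega$, we have $\|f(L)\|_\infty\le\ell$, $\|Z_j(L)\|_\infty\le1$ and $Z_j(L)\in\widetilde L\cup\widetilde L^\perp$;*

*(iii) whenever $L,L'\in\Omega$ have the same central point $W$ at $\delta$,*

$$\|f(L)-f(L')\|\le\ell\max_j\|(P-P')Z_j(L')\|.$$

*Then, for a constant $C_0$,*

$$\mathbb P\big(L\in\Omega,\ \|Pf(L)\|_\infty>C_0\ell\big)\le(q+1)e^{-2n}.$$

For $q=0$, the maximum in (iii) is taken to be zero.

**Proof:** By Propositions 3.1(b) and 3.2, it is enough to fix a typical $W$ and to show that the event has $\nu_W$-measure at most $3n(q+1)e^{-6n}$. We work in an eigenbasis of $W$. All probabilities below refer to $\nu_W$.

*Step 1: $P$ is Lipschitz.* Let $\Omega'$ consist of the $L\in\Omega$ with central point $W$ for which

$$\|\pi\mathcal WP\|\le C,\qquad\|\pi\mathcal W^{-1}Q\|\le C. \tag{9}$$

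By Proposition 4.1 with $\mathcal V=\mathrm{span}\{u,v\}$, (9) fails with probability at most $2e^{-cN}$.

Let $L,L'\in\Omega'$ and $Z\in\widetilde L'$. Put $S=\mathcal W^{-1}QZ\in L^\perp$. Since $\mathcal WZ\in L'$ is orthogonal to $v$,

$$\|QZ\|^2=S\bullet\mathcal WZ=\pi S\bullet\mathcal WZ .$$

Now $\pi S\in L^\perp$, so (9) gives

$$\|QZ\|\le C\,\mathrm{dist}(\mathcal WZ,L). \tag{10}$$

As $u\in L$, this distance equals $\mathrm{dist}(\pi\mathcal WZ,L)$. By (9) for $L'$, it is at most $C\|\Pi_L-\Pi_{L'}\|\,\|Z\|$. The same argument bounds $\|PZ\|$ for $Z\in\widetilde L'^\perp$. Hence $\|P-P'\|\le C\|\Pi_L-\Pi_{L'}\|$. With $F(L)=Pf(L)$, conditions (ii) and (iii) give

$$\|F(L)-F(L')\|\le C\ell\sqrt n\,\|\Pi_L-\Pi_{L'}\|,\qquad L,L'\in\Omega'. \tag{11}$$

*Step 2: the off-diagonal part of $F$.* Let $x,y\in\Re^n$ be unit vectors supported on an index set $\mathcal I$ and on its complement, respectively. Let $O$ be the diagonal matrix with entries $-1$ on $\mathcal I$ and $1$ elsewhere. The map $L\mapsto OLO^T$ preserves $\nu_W$ and $\Omega'$, and it changes the sign of $x^TFy$.

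So the subsets of $\Omega'$ where $x^TFy>a\ell$ and where $x^TFy<-a\ell$ have equal measure. By (11), their distance is at least $ca/\sqrt n$. By (F1), each has measure at most $Ce^{-ca^2n}$.

Take a union bound over all $\mathcal I$, and over $1/4$-nets for $x$ and $y$. There are at most $18^n$ choices. With $a$ a large constant, we find that all submatrices $F_{\mathcal I,\mathcal I^c}$ have spectral norm at most $2a\ell$, except on a subset of $\Omega'$ of measure $e^{-6n}$. The off-diagonal part of $F$ is four times the average over $\mathcal I$ of these submatrices, padded with zeros. Its spectral norm is therefore at most $8a\ell$.

*Step 3: the diagonal of $F$.* Fix $i$. Our hypotheses are symmetric under exchanging $(L,u,P,\mathcal W)$ with $(L^\perp,v,Q,\mathcal W^{-1})$. Since $Pf+Qf=f$, we may assume that $\omega_i\ge1$.

Let $\lambda=\|\pi E_{ii}\|$ and $\theta=\pi E_{ii}/\lambda$. By Proposition 3.2(a), $1/2\le\lambda\le1$. Every $S\in\mathcal S$ has $S_{ii}=\lambda\,\theta\bullet S$.

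Suppose that $S=\alpha u+\pi S$. For every $j$, we have $|\alpha u^\flat_{jj}|\le|(\mathcal W^{-1}S)_{jj}|+|(\pi S)_{jj}|$. Sum the squares and use Proposition 3.2(a) for $u^\flat$. This gives the first of the two bounds

$$\begin{aligned}|\alpha u_i|&\le C\omega_i\big(\|\mathcal W^{-1}S\|+\|\pi S\|\big)/\sqrt n&&\text{if }S=\alpha u+\pi S,\\ |\beta v_i|&\le C\big(\|\mathcal WS\|+\|\pi S\|\big)/\sqrt n&&\text{if }S=\beta v+\pi S.\end{aligned} \tag{12}$$

The second follows in the same way from $v^\flat$. By (9) and the first bound,

$$|\omega_iZ_{ii}-\lambda\,\theta\bullet\mathcal WZ|\le C\omega_i\|Z\|/\sqrt n\qquad\text{for }L\in\Omega',\ Z\in\widetilde L. \tag{13}$$

We now leave one direction out. Almost surely, $L$ is the orthogonal sum

$$L=L^0\oplus\Re\zeta,\qquad L^0=L\cap\theta^\perp,\qquad\zeta=\cos\varphi\,\theta+\sin\varphi\,\eta .$$

Here $\cos\varphi=\|\Pi_L\theta\|$, and $\eta$ is a unit vector in $\mathcal M=\{u,v,\theta\}^\perp\cap(L^0)^\perp$. By orthogonal invariance, $\mathcal M$ is a uniform $(m-1)$-dimensional subspace of $\{u,v,\theta\}^\perp$. Given $(\mathcal M,\varphi)$, the vector $\eta$ is uniform on the unit sphere of $\mathcal M$. By (F1) and Proposition 4.1, except with probability $Ce^{-cN}$,

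$$\cos\varphi\ge c,\qquad\|\Pi_{\mathcal M}S\|\le C\|\mathcal WS\|\ \text{ for all }S\in(L^0)^\perp=\Re v\oplus\Re\theta\oplus\mathcal M. \tag{14}$$

Fix such a pair $(\mathcal M,\varphi)$. This also fixes $L^0$. If no $\eta$ gives a subspace in $\Omega'$, there is nothing to prove. Otherwise, fix one such subspace $L'$, and let $L$ be the subspace given by the random $\eta$.

Let $P^0$ be the orthogonal projection onto $\mathcal W^{-1}L^0$, and let $Q^0$ be the complementary projection. With $\xi=Q^0\mathcal W^{-1}\zeta$, we have

$$PZ=P^0Z+\frac{\xi\bullet Z}{\|\xi\|^2}\,\xi,\qquad\mathcal W\xi\in\zeta+L^0. \tag{15}$$

In particular, $\|\pi\mathcal W\xi\|\ge1$. So (9) gives $\|\xi\|\ge c$ when $L\in\Omega'$.

We claim that, for each fixed $Z$ with $\|Z\|_\infty\le1$,

$$|\xi\bullet Z|\le C\quad\text{with probability at least }1-e^{-6n}\text{ over }\eta. \tag{16}$$

The matrix $S=\mathcal W^{-1}Q^0Z$ lies in $(L^0)^\perp$ and does not depend on $\eta$. Write $S=\beta v+\gamma\theta+\Pi_{\mathcal M}S$. Then

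$$\xi\bullet Z=\zeta\bullet S=\gamma\cos\varphi+\sin\varphi\,(\eta\bullet\Pi_{\mathcal M}S).$$

By (14), $\|\Pi_{\mathcal M}S\|\le C\sqrt n$. Since $\dim\mathcal M\ge cn^2$, (F1) bounds the last term by a constant with the required probability.

To bound $\gamma$, note that $P^0Z\in\widetilde L'$ and $\theta\bullet\mathcal WP^0Z=0$. So (13) for $L'$ gives $|(P^0Z)_{ii}|\le C$, and hence $|S_{ii}|\le C$. On the other hand, $S_{ii}=\beta v_i+\lambda\gamma$, and (12) gives $|\beta v_i|\le C+C|\gamma|/\sqrt n$. Therefore $|\gamma|\le C$, which proves (16).

Apply (16) to $f(L')/\ell$ and to each $Z_j'=Z_j(L')$. Suppose that these $q+1$ bounds hold and that $L\in\Omega'$. If $Z_j'\in\widetilde L'^\perp$, then $P^0Z_j'=0$, and

$$\|(P-P')Z_j'\|=|\xi\bullet Z_j'|/\|\xi\|\le C.$$

If $Z_j'\in\widetilde L'$, then (10) and (13) give

$$\|(P-P')Z_j'\|\le C\,\mathrm{dist}(\mathcal WZ_j',L^0)=\frac{C\,|\theta\bullet\mathcal WZ_j'|}{\cos\varphi}\le C\omega_i .$$

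Condition (iii) now yields $\|f(L)-f(L')\|\le C\omega_i\ell$. By (15),

$$|\theta\bullet\mathcal WPf(L)|\le\frac{|\xi\bullet f(L')|}{\|\xi\|^2}+\frac{\|f(L)-f(L')\|}{\|\xi\|}\le C\omega_i\ell .$$

Using (13) with $Z=F(L)$ and dividing by $\omega_i$, we get $|F_{ii}|\le C\ell$.

The exceptional sets of Steps 1 and 2, together with those of Step 3 for $i=1,\ldots,n$, have total measure at most $3n(q+1)e^{-6n}$. **QED**

**Corollary 4.1** *For each $\delta\ne1$, $\|P(I)\|_\infty\le C_0$ with probability at least $1-e^{-2n}$. Moreover, let $C_1=2C_0+2$, and fix $\delta_1,\delta_2>0$ with $|\ln(\delta_2/\delta_1)|=h>0$. With probability at least $1-\sqrt n\,e^{-2n}$,*

$$e^{-C_1h}W(\delta_1)\preceq W(\delta_2)\preceq e^{C_1h}W(\delta_1).$$

**Proof:** The first claim is Theorem 4.1 with $f=I$ and $q=0$. For the second, consider the $\delta$ between $\delta_1$ and $\delta_2$ at which $\|P(I)\|_\infty>C_0$. Their measure with respect to $d\delta/\delta$ has mean at most $he^{-2n}$. By Markov's inequality, it is at most $h/\sqrt n$ with the stated probability. The integrand in (2) never exceeds $\sqrt n$, so $r\le(1+2C_0)h+h$. **QED**

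## 5 Convergence at a Rate Independent of the Dimension.

We consider the path-following algorithm of [12, 16] with the (dual) HKM direction used in [18]. For $(\mathcal F)$, the residuals are reduced at the same rate as $\tau$.

**Algorithm 5.1** *Choose $\sigma\in(0,1)$. Set $X_0=Y_0=I$ and $\tau_0=1$. For $k=0,1,\ldots$, do (a1) through (a3):*

*(a1) Set $\tau_{k+1}=\sigma\tau_k$.*

*(a2) Find the solution $U,V\in S^n$ of*

$$U+\mathrm{sym}(X_kVY_k^{-1})=\tau_{k+1}Y_k^{-1}-X_k, \tag{17}$$

$$X_k+U\in\psi(\tau_{k+1})I+L,\qquad Y_k+V\in\psi(\tau_{k+1})I+L^\perp .$$

*(a3) Set $X_{k+1}=X_k+U$ and $Y_{k+1}=Y_k+V$.*

The linear system has a unique solution whenever $X_k,Y_k\succ0$ [12].

Write $\sigma=e^{-2h}$, where $h\le1/2$. No constant in this section depends on $h$ or $k$. Put $\delta_k=e^{kh}$ for $(\mathcal O)$ and $\delta_k=e^{-kh}$ for $(\mathcal F)$, and let

$$W_k=W(\delta_k),\qquad B_k=W_k^{1/2},\qquad\widetilde X_k=X_k/\sqrt{\tau_k},\qquad\widetilde Y_k=Y_k/\sqrt{\tau_k}.$$

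The errors relative to $W_k$, before and after the $k$th step, are

$$\bar x_k=e^hB_k^{-1}\widetilde X_{k-1}B_k^{-1}-I,\qquad\bar y_k=e^hB_k\widetilde Y_{k-1}B_k-I,$$

$$x_k=B_k^{-1}\widetilde X_kB_k^{-1}-I,\qquad y_k=B_k\widetilde Y_kB_k-I .$$

Let $M_k=\max\{\|x_k\|_\infty,\|y_k\|_\infty\}$, so that $M_0=0$. With $L_k=B_k^{-1}LB_k^{-1}$, substitution in (17) gives

$$x_k+\mathcal E_k(y_k)=r_k,\qquad x_k\in L_k,\qquad y_k\in L_k^\perp, \tag{18}$$

where

$$\mathcal E_k(Z)=\mathrm{sym}\big((I+\bar x_k)Z(I+\bar y_k)^{-1}\big),\qquad r_k=\mathrm{sym}\big(\bar x_k\bar y_k(I+\bar y_k)^{-1}\big).$$

With $T_k=B_k^{-1}B_{k-1}$, we also have

$$I+\bar x_k=e^hT_k(I+x_{k-1})T_k^T,\qquad I+\bar y_k=e^hT_k^{-T}(I+y_{k-1})T_k^{-1}. \tag{19}$$

Let $\Lambda=e^{C_1h}$. For $k\ge1$, let $\Omega_k$ be the set of subspaces $L$ such that $M_j\le h$ for $j<k$, and

$$\Lambda^{-1}W_{j-1}\preceq W_j\preceq\Lambda W_{j-1}\qquad\text{for }1\le j\le k. \tag{20}$$

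On $\Omega_k$, the iterates before the $k$th are positive definite, so the $k$th is defined.

**Proposition 5.1** *There are constants $h_1,C_2$ such that the following hold for $h\le h_1$ and $k\ge1$.*

*(a) $M_k\le h\sqrt n$ on $\Omega_k$.*

*(b) For every $M\ge h$, the map $f=x_k+y_k$ satisfies the hypotheses of Theorem 4.1 on $\Omega=\Omega_k\cap\{M_k\le M\}$, with $\delta=\delta_k$, $q=4(k+1)$ and $\ell=C_2hM$.*

**Proof:** We take $h_1$ small enough for each requirement below, and in particular so that $\Lambda^9\le3/2$.

By (20), the singular values of $T_j$ lie in $[\Lambda^{-1/2},\Lambda^{1/2}]$. So (19) gives $\|\bar x_j\|_\infty,\|\bar y_j\|_\infty\le Ch$ for $j\le k$. Hence $\|r_j\|_\infty\le Ch^2$. Also, $\mathcal E_j-\mathrm{Id}$ has norm at most $Ch\le1/2$, with respect to both the Frobenius and the spectral norm.

Since $x_k\bullet y_k=0$, (18) gives $\|x_k\|,\|y_k\|\le2\|r_k\|\le Ch^2\sqrt n$. This proves (a).

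For (b), condition (i) holds because the path and the algorithm commute with orthogonal similarity. By (18),

$$f=r_k-(\mathcal E_k-\mathrm{Id})(y_k), \tag{21}$$

so $\|f\|_\infty\le ChM$ on $\Omega$. It remains to choose the $Z_j$ and to verify (iii).

*Step 1: choice of the $Z_j$.* Apply the congruence $Z\mapsto W_k^{-1/2}ZW_k^{-1/2}$ to $L$, $W_j$ and $\widetilde X_j$. Apply the inverse congruence to $L^\perp$ and $\widetilde Y_j$. We keep the same names for the matrices, so that now $W_k=I$, and $L$ has become $\widetilde L$.

We again take $B_j=W_j^{1/2}$. For each $j$, the errors change only by an orthogonal similarity, and they do not change for $j=k$. So (18)–(21) and the above bounds remain valid.

For $0\le j\le k$, put $\lambda_j=\delta_j/\delta_k$. By (1),

$$W_j-\lambda_jI,\ \ \widetilde X_j-W_j\ \in\widetilde L,\qquad W_j^{-1}-\lambda_jI,\ \ \widetilde Y_j-W_j^{-1}\ \in\widetilde L^\perp .$$

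The $Z_j$ are these $4(k+1)$ matrices, each divided by its spectral norm when it is nonzero.

Let $L,L'\in\Omega$ have the same central point at $\delta_k$. Let $\Gamma$ be the maximum in condition (iii). Below, $s$ always stands for $k-j$.

*Step 2: comparison of the central paths.* By (20), the eigenvalues of $W_j$ and $W_j'$ lie in $[\Lambda^{-s},\Lambda^s]$. So does $\lambda_j$. Put

$$S=W_j-W_j',\qquad S^*=W_j^{-1}-W_j'^{-1}=-W_j^{-1}SW_j'^{-1}.$$

By the definition of $\Gamma$,

$$\|QS\|,\ \|PS^*\|\le(\Lambda^s-\Lambda^{-s})\Gamma\le2C_1hs\Lambda^s\Gamma .$$

Also $\|S^*\|\le\Lambda^{2s}\|S\|$, and

$$\Lambda^{-2s}\|S\|^2\le-S\bullet S^*=-S\bullet PS^*-QS\bullet S^* .$$

Therefore $\|S\|\le Chs\Lambda^{5s}\Gamma$.

The identity $B_j(B_j-B_j')+(B_j-B_j')B_j'=S$ gives $\|B_j-B_j'\|\le\Lambda^{s/2}\|S\|$. We obtain

$$\|B_j^{\pm1}-B_j'^{\pm1}\|\le Chs\Lambda^{7s}\Gamma,\qquad\|T_j^{\pm1}-T_j'^{\pm1}\|\le Ch\,2^s\Gamma. \tag{22}$$

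*Step 3: comparison of the iterates.* Let

$$D_j=\|x_j-x_j'\|+\|y_j-y_j'\|,\qquad\bar D_j=\|\bar x_j-\bar x_j'\|+\|\bar y_j-\bar y_j'\|.$$

Then $D_0=0$. By (19) and (22),

$$\bar D_j\le CD_{j-1}+Ch\,2^s\Gamma. \tag{23}$$

Let $Z=\widetilde X_j'-W_j'$, so that $x_j'=B_j'^{-1}ZB_j'^{-1}$. We have $\|Z\|_\infty\le\Lambda^sM_j'$ and $\|QZ\|\le\|Z\|_\infty\Gamma$. Compare $x_j'$ with the point $B_j^{-1}(PZ)B_j^{-1}$ of $L_j$, using (22). This, and the same argument for $y_j'$, gives

$$\mathrm{dist}(x_j',L_j)+\mathrm{dist}(y_j',L_j^\perp)\le C\,2^sM_j'\Gamma. \tag{24}$$

Subtracting the two versions of (18) gives

$$(x_j-x_j')+\mathcal E_j(y_j-y_j')=(r_j-r_j')-(\mathcal E_j-\mathcal E_j')(y_j').$$

The right side has Frobenius norm at most $C(h+M_j')\bar D_j$. By (24), up to errors of norm $C2^sM_j'\Gamma$, the two differences on the left lie in the orthogonal subspaces $L_j$ and $L_j^\perp$. Since $\|\mathcal E_j-\mathrm{Id}\|\le1/2$, we get

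$$D_j\le C(h+M_j')\bar D_j+C\,2^sM_j'\Gamma. \tag{25}$$

For $j<k$ we have $M_j'\le h$. So (23) and (25) give, for a constant $C_3$,

$$D_j\le C_3hD_{j-1}+C_3h\,2^{k-j}\Gamma .$$

If $4C_3h\le1$, induction gives $D_j\le2C_3h\,2^{k-j}\Gamma$ for all $j<k$. Hence $\bar D_k\le Ch\Gamma$ by (23), and $D_k\le CM\Gamma$ by (25). Finally, (21) gives

$$\|f(L)-f(L')\|\le C(h+M)\bar D_k+ChD_k\le ChM\Gamma,$$

which is (iii). **QED**

We can now prove the main result.

**Theorem 5.1** *Under Assumption 2.1, there is $\sigma_0<1$, depending only on $\kappa$, with the following property. Apply Algorithm 5.1 to $(\mathcal O)$ or to $(\mathcal F)$, with a fixed $\sigma=e^{-2h}\in[\sigma_0,1)$. For every $K\ge1$, with probability at least $1-K^2e^{-n}$, the iterates with $k\le K$ are defined, are positive definite, and satisfy*

$$(1-h)X^c(\sigma^k)\preceq X_k\preceq(1+h)X^c(\sigma^k),$$

$$(1-h)Y^c(\sigma^k)\preceq Y_k\preceq(1+h)Y^c(\sigma^k).$$

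**Proof:** Choose $h_0\le\min\{h_1,1/2\}$ with $(C_0+1)C_2h_0\le1/2$, and let $\sigma_0=e^{-2h_0}$. The assertion is that $M_k\le h$ for all $k\le K$.

Fix $k$ and $M\ge h$. With $f=x_k+y_k$, we have $x_k=Pf$ and $y_k=f-Pf$. By Proposition 5.1(b) and Theorem 4.1, except on an event of probability $(4k+5)e^{-2n}$,

$$L\in\Omega_k\ \text{ and }\ M_k\le M\quad\Longrightarrow\quad M_k\le(C_0+1)C_2hM\le M/2 .$$

Use this for $M=2^ih$, $1\le i\le n$. By Proposition 5.1(a),

$$\mathbb P(L\in\Omega_k,\ M_k>h)\le n(4k+5)e^{-2n}.$$

By Corollary 4.1, (20) fails for a given $j$ with probability at most $\sqrt n\,e^{-2n}$. If it holds for all $j\le K$, and $k\le K$ is the first index with $M_k>h$, then $L\in\Omega_k$. The total probability of failure is thus at most $10nK^2e^{-2n}\le K^2e^{-n}$. **QED**

**Corollary 5.1** *Under Assumption 2.1, let $\exp(-e^{n/4})\le\varepsilon\le1/2$. With probability at least $1-Ce^{-n/2}$, Algorithm 5.1 with $\sigma=\sigma_0$ finds, within $C\ln(1/\varepsilon)$ Newton steps, a strictly feasible primal-dual pair for $(\mathcal O)$ whose duality gap is at most $\varepsilon$ times the initial gap.*

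**Proof:** For $(\mathcal O)$, we have $U\bullet V=0$. Taking the inner product of (17) with $Y_k$ then gives $X_{k+1}\bullet Y_{k+1}=n\tau_{k+1}$. Apply Theorem 5.1 with $K=\lceil\ln\varepsilon/\ln\sigma_0\rceil$. **QED**

**Remark 5.1** Both the randomness and the semi-definite structure are needed. For $(\mathcal O)$, the first iterate is $X_1=I-(1-\sigma)\Pi_LI$. Suppose $L$ contains $I+\sqrt nE_{11}$ and is orthogonal to $I-\sqrt nE_{11}$. Then $X_1\succ0$ only if $1-\sigma<2/(1+\sqrt n)$.

In the corresponding Gaussian LP, with $n$ variables and $\rho n$ constraints, $\Pi_LI$ is replaced by a random projection of the vector of ones. Its largest entry is of order $\sqrt{\ln n}$. So, for any fixed $\sigma<1$, the first iterate leaves the orthant with probability tending to one.

## 6 Finite Termination and the Predictor-Corrector Algorithm.

When Algorithm 5.1 is applied to $(\mathcal F)$, we have $X_k-\tau_kI\in L$ and $Y_k-\tau_kI\in L^\perp$. We stop as soon as one of these two matrices is positive definite. That matrix is an exact solution of $(\mathcal F)$.

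Let $\Delta=|\rho-1/2|$. The value $\rho=1/2$ is the threshold between the two alternatives in $(\mathcal F)$ [2].

**Theorem 6.1** *Under Assumption 2.1, apply Algorithm 5.1 to $(\mathcal F)$ with $\sigma=\sigma_0$.*

*(i) If $\Delta\ge n^{-1/2}$, it stops within $C\ln(1/\Delta)$ Newton steps with probability at least $1-e^{-cn}$.*

*(ii) For every $\Delta$, it stops within $C\ln n$ Newton steps with probability at least $1-1/n$.*

**Proof:** Fix $k$ with $1\le k\le C\ln n$ and $\tau=\tau_k$ below a small constant. Let $\delta=\sqrt\tau$ and $W=W(\delta)$. By Theorem 5.1 and Proposition 3.2, except with probability $e^{-n/2}$, we have $M_k\le1/2$ and $W$ is typical. Assume this, and suppose that the stopping test fails at step $k$.

Then $\lambda_{\min}(W)\le2\delta$ and $\lambda_{\min}(W^{-1})\le2\delta$. Proposition 3.2(a) gives $\|W^{\pm1}\|\ge c\sqrt n/\delta$. Hence $\|u\|,\|v\|\ge c\sqrt n/\delta$. On the other hand, $\|u_-\|,\|v_-\|\le\delta\sqrt n$. Since $u$ and $v$ commute, (3) gives

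$$\|G_+\|\le\sqrt\rho+C\tau,\qquad\|G_-\|\le\sqrt{1-\rho}+C\tau .$$

The squares of these two norms add up to one. Therefore, for a constant $C_4$,

$$\big|\,\|G_+\|^2-\rho\,\big|\le C_4\tau. \tag{26}$$

By Proposition 3.1(a), at the cost of a factor $C\sqrt N$, we may estimate the probability of (26) for uniform $G$.

For (i), note that $\|G_+\|^2$ is 2-Lipschitz on the sphere, and has mean $1/2$ by symmetry. Take the first admissible $k$ with $C_4\tau_k\le\Delta/2$. Then $k\le C\ln(1/\Delta)$. By (F1), (26) has probability at most $Ce^{-cN\Delta^2}\le Ce^{-cn}$. This proves (i).

For (ii), write $G=\hat Z$, where $Z=Z_0+sI$ is standard Gaussian. Here $\mathrm{Tr}(Z_0)=0$, and $s$ is an independent normal variable of variance $1/n$. Wherever $\ln(\|Z_+\|/\|Z_-\|)$ is finite, its derivative with respect to $s$ is

$$\frac{\mathrm{Tr}(Z_+)}{\|Z_+\|^2}+\frac{\mathrm{Tr}(Z_-)}{\|Z_-\|^2}\ge\frac1{\|Z\|}.$$

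So, given $Z_0$, (26) and $\|Z\|\le2\sqrt N$ confine $s$ to an interval of length $C\tau\sqrt N$. Hence (26) has probability at most $Cn^{3/2}\tau+2e^{-cN}$. Take the first $k$ with $\tau_k\le n^{-4}$. The total probability of failure is then $O(n^{-3/2})$, which proves (ii). **QED**

**Remark 6.1** When $\Delta$ is bounded below, the theorem also decides the system $A_i\bullet X=b_i$, $X\succeq0$, for any fixed $b\ne0$. This takes a bounded number of Newton steps, with probability tending to one.

If $\rho<1/2$, then by [2] the algorithm returns $X\succ0$ in $L$. Adding a large multiple of it to a solution of the linear equations gives a feasible point. If $\rho>1/2$, apply the algorithm to the $m-1$ Gaussian matrices $\sum_iy_iA_i$, where $y$ runs over an orthonormal basis of $b^\perp$. By [2], it returns $\sum_iy_iA_i\succ0$ with $b^Ty=0$. Subtracting a small positive multiple of $b$ from $y$ gives a certificate of infeasibility.

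We turn to the predictor-corrector algorithm of [17], in the form of Algorithm 4.1 of [18], started at $(I,I)$. It has parameters $\beta_1<\beta_2<1/2$. We use the following properties, from [18, Algorithm 4.1 and Theorem 4.1].

Each iterate $(X,Y,\tau)$ satisfies

$$X\in\psi(\tau)I+L,\qquad Y\in\psi(\tau)I+L^\perp,\qquad\|Y^{1/2}XY^{1/2}-\tau I\|\le\beta_1\tau.$$

The predictor direction $(U,V)$ solves the system in (a2) with $\tau_{k+1}=0$. One iteration multiplies $\tau$ by at most $1-\alpha_1$, where

$$\alpha_1=\frac2{1+\sqrt{1+4\vartheta/(\beta_2-\beta_1)}},\qquad\vartheta=\frac1\tau\|Y^{1/2}UVY^{-1/2}\|.$$

**Theorem 6.2** *Under Assumption 2.1, let $0<\varepsilon\le1/2$. With probability at least $1-e^{-n}\ln(1/\varepsilon)$, this algorithm reaches $\tau\le\varepsilon$ on $(\mathcal O)$, or on $(\mathcal F)$, within $Cn^{1/4}\ln(1/\varepsilon)$ iterations. Here $C$ also depends on $\beta_1,\beta_2$.*

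**Proof:** Consider the points $\delta'=e^{\pm j/n}$, $1\le j\le\lceil\frac n2\ln(1/\varepsilon)\rceil$, with the sign determined by the problem. By Corollary 4.1, with the stated probability, $\|P(I)\|_\infty\le C_0$ at all of them. We show that then $\vartheta\le C\sqrt n$ whenever $\tau\ge\varepsilon$. This gives $\alpha_1\ge cn^{-1/4}$, and the theorem follows.

Divide $X,Y,U,V$ by $\sqrt\tau$, and apply the congruence that makes $Y=I$. Transform $L$ and the path accordingly. Then $\|X-I\|\le\beta_1$ and $\vartheta=\|UV\|$.

Let $W=W(\psi(\tau)/\sqrt\tau)$, and let $a$ be the vector of eigenvalues of $W^{-1}-I$. From $(X-W)\bullet(I-W^{-1})=0$, we get

$$\frac{\|a\|^2}{1+\|a\|}\le\sum_i\frac{a_i^2}{1+a_i}=(X-I)\bullet(I-W^{-1})\le\beta_1\|a\|.$$

So $\|a\|\le\beta_1/(1-\beta_1)<1$, and $\|W^{\pm1}-I\|\le C$. By (2) with $r\le n^{-1/2}$, the same bound holds at the nearest grid point $\delta'$. From now on, $W$, $P$ and $Q$ refer to that point.

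Let $U^0\in L$ and $V^0\in L^\perp$ solve $U^0+\mathrm{sym}(XV^0)=X$. The predictor direction is $(-U^0,-V^0)$ for $(\mathcal O)$, and $(U^0-X,V^0-I)$ for $(\mathcal F)$.

The matrices

$$U^1=W^{1/2}P(I)W^{1/2}\in L,\qquad V^1=W^{-1/2}Q(I)W^{-1/2}\in L^\perp$$

lie within Frobenius distance $C$ of $P(I)$ and $Q(I)$. So they satisfy the equation for $(U^0,V^0)$ with a residual of norm at most $C$. Since $U^0-U^1$ is orthogonal to $V^0-V^1$, and $\|X-I\|_\infty<1/2$, both differences have norm at most $C$. Hence $\|U\|_\infty,\|V\|_\infty\le C$, and $\vartheta\le C\sqrt n$. **QED**

We end with the limits of these results.

**Remark 6.2** We have not computed $\sigma_0$, and the value given by the proof is close to one. For Corollary 5.1, it need not be known. One can try $h=1/2,1/4,\ldots$, restarting whenever an iterate is not positive definite, which changes the bound only by a constant factor.

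The proof uses Assumption 2.1(b), and it uses the invariance of the data and of the starting point under orthogonal similarity. It does not cover $m=o(n^2)$, general cost matrices, or the adaptive step rules of existing solvers.
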